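# Covariance-Adaptive Regret for Combinatorial Semi-Bandits on Arbitrary Reward Sequences

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study combinatorial semi-bandits with $d$ base items and $P$ actions of at most $m$ items each. Known regret bounds that adapt to the covariance between items, such as that of `OLS-UCBV`, require rewards that are independent over time, with constant mean and covariance. We remove these requirements from the gap-free bound. On every bounded reward sequence fixed in advance, a single policy has regret $\tilde O(\sqrt{\mathcal D(\mathbf Q)\log P})$, plus a term polylogarithmic in the horizon $T$. Here $\mathbf Q/T$ is the empirical covariance of the sequence, which the policy does not know. The functional $\mathcal D$ is at most twice the one in the bound of `OLS-UCBV`, and can be smaller by a factor of order $\sqrt m$. The factor $\sqrt{\log P}$ is necessary even for independent rewards. The proof rests on a maximal inequality for martingales of design matrices. The policy is not computationally efficient.

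**Keywords.** Bandits; Combinatorial Semi-Bandit; Empirical Covariance; Maximal Inequality

## 1 Introduction

In a combinatorial semi-bandit, a player repeatedly selects a subset of items, sees the reward of each selected item, and collects their sum (Lattimore and Szepesvári, 2020). The difficulty of the problem depends on how these rewards vary together. Zhou et al. (2024a, Theorem 3) quantify this for rewards that are independent across rounds, with constant mean and constant covariance $\mathbf\Sigma^*$. For their algorithm `OLS-UCBV`, they state the gap-free bound

$$\tilde O\Big(\sqrt{T\,\mathcal V(\mathbf\Sigma^*)}\Big),\qquad \mathcal V(\mathbf\Sigma)=\sum_{i=1}^d\max_{a\ni i}\sum_{j\in a}(\mathbf\Sigma_{ij})_+ . \tag{1}$$

We show that a bound of this kind holds for each individual reward sequence, with no probabilistic model.

**Problem formulation.** The action set $\mathcal A\subseteq\{0,1\}^d$ has $P$ elements, identified with subsets of $[d]$. The largest has $m$ items. Framework 1 describes the game.

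> **Framework 1** Combinatorial semi-bandit with arbitrary rewards
>
> The environment fixes a hidden sequence $y=(y_1,\dots,y_T)$ in $\mathbb R^d$. For each $t\in[T]$:
> - The player draws an action $A_t\in\mathcal A$.
> - The player gains $\langle A_t,y_t\rangle$ and sees $y_{t,i}$ for every $i\in A_t$.

Let $a^*(y)$ maximize $\sum_t\langle a,y_t\rangle$ over $\mathcal A$. The regret is
$$R_T(y)=\mathbb E\sum_{t=1}^T\langle a^*(y)-A_t,y_t\rangle .$$
We bound it in terms of
$$\mathbf Q=\mathbf Q(y)=\sum_{t=1}^T(y_t-\bar y)(y_t-\bar y)^\top,\qquad \bar y=\frac1T\sum_{t=1}^Ty_t .$$

Say that $c\in\mathbb R_+^d$ *covers* a positive semi-definite matrix $\mathbf Q$ if $u^\top\mathbf Qu\le\sum_ic_iu_i^2$ for every $u$ whose support is contained in an action. Define
$$\mathcal D(\mathbf Q)=\min\{\|c\|_1:\ c\text{ covers }\mathbf Q\}.$$

**Assumptions.** We take $d,P,T\ge2$, and fix for each item $i$ an action $a^{(i)}$ containing it. The vectors $y_t$ lie in a known axis-parallel cube of side $B$. Let $G$ be the larger of $mB$ and the maximum of $\langle a-a',u\rangle$ over actions $a,a'$ and points $u$ of the cube. For the cube $[0,1]^d$, $G=m$. We write $N=dT$ and $L=\log N>1$.

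**Contributions.** We construct a policy, `SeqTS`, whose guarantee (Theorem 5) strengthens (1) in three ways.

- It holds for every sequence. Means and covariances may drift, and the rounds may depend on each other in any way. Correlations of opposite signs at different times cancel in $\mathbf Q$.
- It replaces $\mathcal V$ by $\mathcal D\le2\mathcal V$.
- It holds at every horizon, with explicit dependence on $d$, $m$ and $P$.

For polynomially many actions and weakly correlated sequences, it improves the known adversarial bounds from $\sqrt{mdT}$ to $\sqrt{dT}$, up to logarithms. We make no claim about the gap-dependent part of the theorem of Zhou et al.

## 2 SeqTS

`SeqTS` is Thompson sampling with a prior on entire reward sequences. Outside the statements of Section 2.4, we rescale so that $B=1$. Omitted proofs are in the appendices.

### 2.1 Estimators for mean and rewards

We first record the properties of $\mathcal D$.

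**Proposition 1.** *On positive semi-definite matrices, $\mathcal D$ is positively homogeneous, subadditive, and monotone for $\preceq$. Moreover,*
$$\operatorname{tr}\mathbf Q\le\mathcal D(\mathbf Q)\le\min\big\{2\mathcal V(\mathbf Q),\ m\operatorname{tr}\mathbf Q,\ d\|\mathbf Q\|_{\rm op}\big\}.$$

The gap between $\mathcal D$ and $\mathcal V$ can be polynomial. Let $\mathbf H$ be the symmetric Sylvester–Hadamard matrix of order $d$ and $\mathbf Q=\mathbf I+\mathbf H/\sqrt d$. Take the actions $\{i\}\cup\{j:\mathbf H_{ij}=1\}$ for $i\ge2$. Then $\mathcal D(\mathbf Q)\le2d$, while $\mathcal V(\mathbf Q)\ge(d-1)\sqrt d/2$.

**Mean estimation.** We center the rewards using a few randomly placed rounds, following Hazan and Kale (2011). Split $[T]$ into the nonempty blocks $I_k=[2^k,2^{k+1})\cap[T]$, $k\ge0$. A block is *sampled* if it is not the last one and $2^k\ge dm$.

In each sampled block, assign $m$ rounds to each item, disjointly and uniformly at random. This *schedule* is drawn before the game. In a round assigned to $i$, the player plays $a^{(i)}$. If $I_k$ is sampled and $t\in I_{k+1}$, let $\hat\mu_{t,i}$ be the average reward of $i$ over its $m$ rounds in $I_k$.

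A round is *free* if it is unassigned and $\hat\mu_t$ is defined. At most $dm(4+\log_2T)$ rounds are not free. Put $z_t=y_t-\hat\mu_t\in[-1,1]^d$ in free rounds, and $z_t=0$ otherwise.

**Proposition 2.** *Let $\mathbf Z=\sum_tz_tz_t^\top$. For every $y$, in expectation over the schedule,*
$$\mathbb E\,\mathcal D(\mathbf Z)\le15\,\mathcal D(\mathbf Q),\qquad \mathbb E\operatorname{tr}\mathbf Z\le15\operatorname{tr}\mathbf Q .$$

**Reward estimation.** For a distribution $p$ on $\mathcal A$ that gives each item positive probability, define
$$x(p)=\sum_ap(a)\,a,\qquad \mathbf X(p)=\sum_ap(a)\,aa^\top,\qquad \mathbf K_{ij}(p)=\frac{\mathbf X_{ij}(p)}{\sqrt{x_i(p)x_j(p)}} .$$
When $A_t\sim p_t$, we write $x_t=x(p_t)$ and use the unbiased estimate $\hat z_{t,i}=z_{t,i}A_{t,i}/x_{t,i}$. In rounds that are not free, $\hat z_t=0$. Averaging over $A_t$ gives
$$\mathbb E_{A_t}\sum_ap_t(a)\langle a,\hat z_t\rangle^2=|z_t|_{p_t}^2,\qquad\text{where}\quad |z|_p^2=\sum_{i,j}z_iz_j\mathbf K_{ij}(p)^2. \tag{2}$$

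### 2.2 Variance bound along a martingale

If $p_t$ is constant, then $\sum_t|z_t|^2_{p_t}\le\mathcal D(\mathbf Z)$ (Lemma 8). If $p_t$ moves, this can fail by a factor $m$.

For an example, let $\mathcal A$ be the lines of an affine plane of order $m$, so that $d=m^2$. There is an orthonormal basis $z_1,\dots,z_d$ in which each vector is constant along the lines of some direction. Let $p_t$ be uniform on the lines in the direction of $z_t$. Then $\sum_t|z_t|_{p_t}^2=md$, whereas $\mathcal D(\mathbf Z)=d$.

Our main technical result is that a martingale $(p_t)$ loses only logarithmic factors. This remains true if the vectors are chosen after the whole martingale has been seen.

**Proposition 3.** *On a finite probability space, let $p_1,\dots,p_T$ be a martingale of distributions on $\mathcal A$ with $x_i(p_t)\ge1/N$ for all $i,t$. Let $\zeta_1,\dots,\zeta_T\in\mathbb R^d$ and $c\in[N^{-2},N]^d$ be random vectors, not necessarily adapted, such that $c$ covers $\sum_t\zeta_t\zeta_t^\top$. Then*
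$$\mathbb E\sum_{t=1}^T\max_{s\le T}|\zeta_t|_{p_s}^2\le(150L^2)^2\,\mathbb E\|c\|_1 .$$

### 2.3 Algorithm

The player rounds every observed reward down to the grid of step $1/T$ anchored at the lower corner of the cube. Let $\mathcal Y$ be the finite set of grid sequences.

> **Algorithm 2** `TS`$(\pi)$
>
> **Input** a distribution $\pi$ with full support on $\mathcal Y$.
>
> Draw the schedule. For $t=1,\dots,T$:
> 1. Condition $Y\sim\pi$ on agreeing with all rewards seen so far. Let $\bar p_t$ be the resulting law of $a^*(Y)$.
> 2. Set $p_t=(1-\frac1T)\,\bar p_t+\frac1{dT}\sum_i\delta_{a^{(i)}}$.
> 3. If $t$ is free, draw $A_t\sim p_t$. If $t$ is assigned to $i$, play $a^{(i)}$. Otherwise play $a^{(1)}$.

Write $R_T^\pi(y)$ for the regret of `TS`$(\pi)$, and set
$$b(y)=5000\Big(\min\Big\{L^2\sqrt{\mathcal D(\mathbf Q)\log P},\ \sqrt{m\log(ed/m)\operatorname{tr}\mathbf Q}\Big\}+dmGL^2\Big). \tag{3}$$

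**Proposition 4.** *For every such $\pi$, $\ \sum_{y\in\mathcal Y}\pi(y)\big(R_T^\pi(y)-b(y)\big)\le0$.*

We choose the prior by multiplicative weights (Freund and Schapire, 1999). Let $M=GT+\max_{\mathcal Y}b$ and $J=\lceil2M^2\log|\mathcal Y|\rceil$. For $j\in[J]$, define recursively
$$\pi_j(y)\propto\exp\Big(M^{-2}\sum_{l<j}\big(R_T^{\pi_l}(y)-b(y)\big)\Big).$$
These priors depend only on $\mathcal A$, $T$ and the cube. **`SeqTS` draws $j$ uniformly from $[J]$ and runs `TS`$(\pi_j)$.**

### 2.4 Regret bounds

**Theorem 5.** *There is an absolute constant $C$ such that, for every action set and every sequence $y$ in the cube, `SeqTS` satisfies*
$$R_T(y)\le C\min\Big\{L^2\sqrt{\mathcal D(\mathbf Q)\log P},\ \sqrt{m\log(ed/m)\operatorname{tr}\mathbf Q}\Big\}+C\,dmGL^2 .$$
*In particular, the leading term is at most*
$$CL^2\sqrt{2\log P\,\sum_{i=1}^d\max_{a\ni i}\sum_{j\in a}(\mathbf Q_{ij})_+}\ .$$

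*Proof.* Let $F_j=R_T^{\pi_j}-b$. Then $|F_j|\le M$, and $\mathbb E_{\pi_j}F_j\le0$ by Proposition 4. Hoeffding's lemma gives $\log\mathbb E_{\pi_j}e^{F_j/M^2}\le1/(2M^2)$. The logarithms of the normalizing constants telescope, so for every $y\in\mathcal Y$,
$$\frac1J\sum_{j=1}^JF_j(y)\le\frac{M^2\log|\mathcal Y|}{J}+\frac12\le1 .$$
Thus $R_T\le b+1$ on $\mathcal Y$.

For a general $y$ with rounding $\tilde y$, we have $R_T(y)\le R_T(\tilde y)+m$. Also
$$\mathbf Q(\tilde y)\preceq2\mathbf Q(y)+2\mathbf Q(\tilde y-y),\qquad \operatorname{tr}\mathbf Q(\tilde y-y)\le d/T.$$
Both $\log P$ and $m\log(ed/m)$ are at most $d$, so Proposition 1 gives $b(\tilde y)\le2b(y)$. Hence $R_T(y)\le3b(y)$. ∎

By conditioning, the theorem applies to any reward process that is independent of the player's randomization. When the rounds are independent, it takes the following form.

**Corollary 6.** *Let $Y_1,\dots,Y_T$ be independent random vectors in the cube, with means $\mu_t$ and covariances $\mathbf\Sigma_t$. Then $\mathbb E R_T(Y)$ satisfies the bound of Theorem 5, with a larger $C$, with $L^3$ in the last term, and with $\mathbf Q$ replaced by*
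$$\bar{\mathbf Q}=\sum_t\mathbf\Sigma_t+\mathbf Q(\mu_1,\dots,\mu_T).$$

In the model of Zhou et al. (2024a), $\bar{\mathbf Q}=T\mathbf\Sigma^*$. They assume only $|Y_{t,i}-\mu_i|\le B_i$. Observing each item once takes $d$ rounds and yields a cube of side $B=4\max_iB_i$. For this cube $G\le\Delta_{\max}+2mB$, where $\Delta_{\max}$ is the largest gap. The corollary therefore covers their model.

The factor $\sqrt{\log P}$ is already needed in that model.

**Proposition 7.** *Let $k,r\ge1$ and $T\ge K\ge2$ be integers. There is an action set with $d=kKr$, $m=kr$ and $P=K^k$ with the following property. For every policy, there are i.i.d. rewards with independent Bernoulli coordinates on which its expected regret is at least*
$$\frac1{20}\sqrt{\frac{dT\log P}{\log K}} .$$
*These rewards satisfy $\mathcal D(\mathbf\Sigma^*)=\mathcal V(\mathbf\Sigma^*)\le d/4$.*

## 3 Comparisons

Table 1 lists gap-free bounds for rewards in $[0,1]^d$.

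| Algorithm | Rewards | Gap-free regret | Example |
|---|---|---|---|
| `OLS-UCBV`, `OLS-UCB-C` (Zhou et al., 2024a,b) | stationary | $\sqrt{T\mathcal V(\mathbf\Sigma^*)}$ | $\sqrt{dT}$ |
| `COS-V` (Zhou et al., 2024b) | stationary | $\sqrt{mT\operatorname{tr}\mathbf\Sigma^*}$ | $\sqrt{mdT}$ |
| Audibert et al. (2014) | arbitrary | $\sqrt{mdT}$ | $\sqrt{mdT}$ |
| Wei and Luo (2018), tuned | arbitrary | $\sqrt{d\sum_{i\in a^*}\mathbf Q_{ii}}$ | $\sqrt{mdT}$ |
| Ito (2021); Tsuchiya et al. (2023) | arbitrary | $\sqrt{d\min\{\operatorname{tr}\mathbf Q,mT\}}$ | $\sqrt{mdT}$ |
| Bubeck et al. (2018), tuned, one arm per action | arbitrary | $\sqrt{\log P\sum_aa^\top\mathbf Qa}$ | $\sqrt{mPT}$ |
| `SeqTS` | arbitrary | $\min\{\sqrt{\mathcal D(\mathbf Q)\log P},\sqrt{m\operatorname{tr}\mathbf Q}\}$ | $\sqrt{dT}$ |

*Table 1: Leading terms, up to logarithms of $d$ and $T$. The first two rows are asymptotic in $T$. In the last column, $\mathbf Q/T$ or $\mathbf\Sigma^*$ is a constant multiple of $\mathbf I$, all actions have $m$ items, and $d\le P\le\mathrm{poly}(d)$.*

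In the stochastic setting, Degenne and Perchet (2016) use a known covariance proxy, and Perrault et al. (2020) learn the covariance. Zhou et al. (2024a,b) obtain the gap-free rate (1), and Kim et al. (2025) give covariance-adaptive algorithms with few oracle calls. All of these rely on constant means and independent rounds.

The $\tilde O$ in (1) is taken as $T\to\infty$, and absorbs an exploration parameter of order $d\log\log T+\log T$. By Proposition 7, the hidden factor cannot be only a power of $\log(dT)$. In the same setting, our leading term is always at most of order $\sqrt{d\,T\mathcal V(\mathbf\Sigma^*)}$.

For arbitrary sequences, the earlier bounds in the table either ignore the off-diagonal entries of $\mathbf Q$ or share no information between overlapping actions. To our knowledge, Theorem 5 is the first bound that uses both.

Several of our tools are borrowed. The entropy analysis of Thompson sampling is due to Russo and Van Roy (2016), and its use for adversarial regret follows Bubeck et al. (2015). Bubeck and Sellke (2020) use coordinate entropies to obtain data-dependent Bayesian bounds for semi-bandits. The dyadic chaining in Appendix B is that of Rademacher and Menshov. Proposition 3 is in the spirit of the noncommutative Doob inequality (Junge, 2002), although we do not use that result.

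We leave open an efficient implementation, adaptive adversaries, and a gap-dependent bound for the same policy.

## A Proofs of Propositions 1 and 2

**Proposition 1.** Homogeneity, subadditivity, monotonicity and the operator norm bound follow from the definition. Testing on coordinate vectors gives $c_i\ge\mathbf Q_{ii}$. For $u$ supported in an action $a$,
$$u^\top\mathbf Qu\le\Big(\sum_i|u_i|\sqrt{\mathbf Q_{ii}}\Big)^2\le m\sum_i\mathbf Q_{ii}u_i^2 .$$
If also $u\ge0$, then $u_iu_j\le(u_i^2+u_j^2)/2$ gives $u^\top\mathbf Qu\le\sum_iu_i^2\sum_{j\in a}(\mathbf Q_{ij})_+$. For signed $u=u_+-u_-$, apply this to both terms of $u^\top\mathbf Qu\le2u_+^\top\mathbf Qu_++2u_-^\top\mathbf Qu_-$. ∎

**Proposition 2.** For a sampled block $I_k$, let $\bar y^k$ be the average of $y$ over $I_k$. Let $\epsilon_k=\bar y^k-\hat\mu_t$ for $t\in I_{k+1}$. In a free round of $I_{k+1}$,
$$z_t=(y_t-\bar y)+(\bar y-\bar y^k)+\epsilon_k.$$
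By Jensen's inequality, $2^k(\bar y^k-\bar y)(\bar y^k-\bar y)^\top\preceq\sum_{t\in I_k}(y_t-\bar y)(y_t-\bar y)^\top$. Since $|I_{k+1}|\le2^{k+1}$, we obtain
$$\mathbf Z\preceq9\mathbf Q+\mathbf E,\qquad \mathbf E=6\sum_k2^k\epsilon_k\epsilon_k^\top .$$
The rounds assigned to item $i$ form a uniform sample without replacement, so
$$\mathbb E\,\epsilon_{k,i}^2\le\frac1{m2^k}\sum_{t\in I_k}(y_{t,i}-\bar y_i)^2 .$$
Thus $\mathbb E\operatorname{tr}\mathbf E\le6\operatorname{tr}\mathbf Q/m$. Both claims now follow from Proposition 1. ∎

## B Proof of Proposition 3

For positive semi-definite $\mathbf K,\mathbf K'$ with unit diagonal, define the weighted squared Bures distance
$$\rho_c(\mathbf K,\mathbf K')=\min\sum_ic_i\|v_i-v_i'\|^2 .$$
The minimum is over families $(v_i)$ and $(v_i')$ in $\mathbb R^d$ with Gram matrices $\mathbf K$ and $\mathbf K'$.

**Lemma 8.** *If $c$ covers $\sum_t\zeta_t\zeta_t^\top$, then for all $p,p'$ with positive marginals,*
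$$\sum_t|\zeta_t|_p^2\le\|c\|_1,\qquad \sum_t\big(|\zeta_t|_{p'}-|\zeta_t|_p\big)^2\le4\rho_c\big(\mathbf K(p),\mathbf K(p')\big).$$

*Proof.* Let $(v_i)$ have Gram matrix $\mathbf K(p)$, and write $x=x(p)$. For any vectors $g_i$,
$$\sum_t\Big\|\sum_i\zeta_{t,i}\,g_i\otimes v_i\Big\|^2=\sum_ap(a)\sum_t\Big\|\sum_{i\in a}\zeta_{t,i}\frac{g_i}{\sqrt{x_i}}\Big\|^2\le\sum_ap(a)\sum_{i\in a}\frac{c_i\|g_i\|^2}{x_i}=\sum_ic_i\|g_i\|^2. \tag{4}$$
The inequality applies the cover property to each coordinate of the $g_i$.

Since $|\zeta|_p=\|\sum_i\zeta_i\,v_i\otimes v_i\|$, the choice $g_i=v_i$ gives the first claim. For the second, take families attaining $\rho_c$ and write
$$v_i'\otimes v_i'-v_i\otimes v_i=(v_i'-v_i)\otimes v_i'+v_i\otimes(v_i'-v_i).$$
Apply the triangle inequality, and then (4) with $g_i=v_i'-v_i$, once for $p'$ and once for $p$. ∎

**Lemma 9.** *On a finite probability space with filtration $(\mathcal G_k)$, let $(\mathbf X_k)_{k=0}^n$ be a martingale of positive semi-definite matrices with diagonals $x_k\in[1/N,1]^d$. Let $\mathbf K_k$ be $\mathbf X_k$ normalized to unit diagonal. For any random $c\in[N^{-2},N]^d$,*
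$$\mathbb E\sum_{k=1}^n\rho_c(\mathbf K_{k-1},\mathbf K_k)\le1500L^2\,\mathbb E\|c\|_1 .$$

*Proof.* We may assume that every $\mathbf X_k$ is positive definite. Otherwise, replace it by $(1-\varepsilon)\mathbf X_k+\varepsilon\operatorname{diag}(x_k)$ and let $\varepsilon\to0$, using that $\rho_c$ is lower semicontinuous by compactness. Put $\kappa=\mathbb E\|c\|_1$ and $c_k=\mathbb E[c\mid\mathcal G_k]$.

*Step 1: weights that rarely change.* Set $w_{0,i}=c_{0,i}/x_{0,i}$. For $k\ge1$, let
$$r_{k,i}=w_{k-1,i}\,x_{k,i}/c_{k,i}.$$
If $r_{k,i}\in[1/2,2]$, keep $w_{k,i}=w_{k-1,i}$. Otherwise call $(k,i)$ a *reset*, and set $w_{k,i}=c_{k,i}/x_{k,i}$. The weights are adapted, lie in $[N^{-2},N^2]$, and satisfy $w_{k,i}x_{k,i}\le2c_{k,i}$.

Consider $\psi_{k,i}=c_{k,i}\log w_{k,i}-w_{k,i}x_{k,i}$. With the weight held at $w_{k-1,i}$, its increment has conditional mean zero. A reset then adds $c_{k,i}(r_{k,i}-1-\log r_{k,i})$. Moreover $\psi_{n,i}\le2Lc_{n,i}$ and $\psi_{0,i}\ge-(2L+1)c_{0,i}$. Since $r-1-\log r\ge(1+r)/10$ for $r\notin[1/2,2]$, we get
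$$\mathbb E\sum_{\text{resets }(k,i)}c_{k,i}(1+r_{k,i})\le50L\kappa. \tag{5}$$

*Step 2: a matrix entropy.* Let $w\in[N^{-2},N^2]^d$ and $\mathbf W=\operatorname{diag}(w)$. Let $\mathbf X\succ0$ have diagonal $x\in[1/N,1]^d$. Define
$$\Phi(w,\mathbf X)=\operatorname{tr}(\mathbf M\log\mathbf M-\mathbf M),\qquad \mathbf M=\mathbf W^{1/2}\mathbf X\mathbf W^{1/2}.$$
The spectral theorem and Jensen's inequality give
$$\mathbf M_{ii}\log\mathbf M_{ii}\le(\mathbf M\log\mathbf M)_{ii}\le\mathbf M_{ii}\log\operatorname{tr}\mathbf M .$$
Here $\mathbf M_{ii}=w_ix_i\ge N^{-3}$ and $\operatorname{tr}\mathbf M\le N^3$. Hence $|(\mathbf M\log\mathbf M)_{ii}|\le3Lw_ix_i$. Also
$$\partial_{w_i}\Phi=\operatorname{tr}\big(\log\mathbf M\ \partial_{w_i}\mathbf M\big)=(\mathbf M\log\mathbf M)_{ii}/w_i.$$
Therefore, for $w,w'\in[N^{-2},N^2]^d$,
$$-4L\langle w,x\rangle\le\Phi(w,\mathbf X)\le3L\langle w,x\rangle,\qquad |\Phi(w',\mathbf X)-\Phi(w,\mathbf X)|\le3L\sum_ix_i|w_i'-w_i|. \tag{6}$$

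*Step 3: movement of square roots.* Put
$$\mathbf M_k=\mathbf W_{k-1}^{1/2}\mathbf X_{k-1}\mathbf W_{k-1}^{1/2},\qquad \mathbf M_k'=\mathbf W_{k-1}^{1/2}\mathbf X_k\mathbf W_{k-1}^{1/2}.$$
Then $\mathbb E[\mathbf M_k'\mid\mathcal G_{k-1}]=\mathbf M_k$. We use the scalar inequality
$$(\sqrt{u'}-\sqrt u)^2\le u'\log(u'/u)-u'+u. \tag{7}$$
Apply it to each pair of eigenvalues of $\mathbf M_k'$ and $\mathbf M_k$, multiply by the squared inner product of the corresponding eigenvectors, and sum. This is Klein's argument, and it gives
$$\big\|\mathbf M_k'^{1/2}-\mathbf M_k^{1/2}\big\|_F^2\le\Phi(w_{k-1},\mathbf X_k)-\Phi(w_{k-1},\mathbf X_{k-1})-\operatorname{tr}\big((\mathbf M_k'-\mathbf M_k)\log\mathbf M_k\big).$$
The last term has mean zero. The other terms telescope except for changes of weights, and at a reset $x_{k,i}|w_{k,i}-w_{k-1,i}|=c_{k,i}|1-r_{k,i}|$. By (5) and (6),
$$\mathbb E\sum_k\big\|\mathbf M_k'^{1/2}-\mathbf M_k^{1/2}\big\|_F^2\le10L\kappa+150L^2\kappa\le160L^2\kappa. \tag{8}$$

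*Step 4: normalization.* Fix $k$. Let $g_i,g_i'$ be the $i$-th columns of $\mathbf M_k^{1/2}$ and $\mathbf M_k'^{1/2}$, and let $v_i,v_i'$ be these columns scaled to unit length. The two families have Gram matrices $\mathbf K_{k-1}$ and $\mathbf K_k$. They are $\mathcal G_k$-measurable, so
$$\mathbb E\rho_c(\mathbf K_{k-1},\mathbf K_k)\le\mathbb E\sum_ic_{k,i}\|v_i'-v_i\|^2 .$$
At a reset, the $i$-th term is at most $4c_{k,i}$. Otherwise $c_{k,i}\le2w_{k-1,i}x_{k,i}=2\|g_i'\|^2$. Since $\|g_i'\|\,\|v_i'-v_i\|\le2\|g_i'-g_i\|$, the term is then at most $8\|g_i'-g_i\|^2$. Summing with (5) and (8) gives at most $(200L+1280L^2)\kappa$. ∎

**Chaining.** Write $q_s=p_{s+1}$ for $0\le s<T$, and let $n=\lceil\log_2T\rceil$. Join $s$ to $0$ through the points $2^j\lfloor s/2^j\rfloor$, $j=0,\dots,n$. By Cauchy–Schwarz, for every $\zeta$,
$$\max_s|\zeta|_{q_s}^2\le(n+1)\Big[|\zeta|_{q_0}^2+\sum_{j=0}^{n-1}\ \sum_{k\ge1:\,k2^j<T}\big(|\zeta|_{q_{k2^j}}-|\zeta|_{q_{(k-1)2^j}}\big)^2\Big].$$
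Sum over $\zeta=\zeta_1,\dots,\zeta_T$ and apply Lemma 8. For each $j$, the sequence $(\mathbf X(q_{k2^j}))_k$ is a martingale, so Lemma 9 applies to it. The expectation is therefore at most $(n+1)(1+6000nL^2)\,\mathbb E\|c\|_1$. Since $n\le1.45L$, this is at most $(150L^2)^2\,\mathbb E\|c\|_1$. ∎

## C Proof of Proposition 4

Draw $Y\sim\pi$, and let $\mathcal F_t$ be generated by the schedule and the first $t$ rounds. Using an independent coin, let $A^\star$ equal $a^*(Y)$ with probability $1-1/T$, and otherwise equal $a^{(i)}$ for a uniform $i$. Then $p_t$ is the law of $A^\star$ given $\mathcal F_{t-1}$, and we use this to define $p_{T+1}$ as well. So $(p_t)$ is a martingale, and $x_{t,i}\ge1/N$.

**Step 1: regret as movement of the posterior.** Replacing $a^*(Y)$ by $A^\star$ costs at most $G$ in expectation, and each round that is not free costs at most $G$.

In a free round, $A_t$ has law $p_t$ given $(\mathcal F_{t-1},Y,A^\star)$. Also $\hat\mu_t$ is $\mathcal F_{t-1}$-measurable and $\hat z_t$ is $\mathcal F_t$-measurable. Conditionally on the schedule, it follows that
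$$\mathbb E\langle A^\star-A_t,Y_t\rangle=\mathbb E\langle A^\star-x_t,z_t\rangle=\mathbb E\langle A^\star-x_t,\hat z_t\rangle=\mathbb E\langle x_{t+1}-x_t,\hat z_t\rangle .$$
Hence
$$\mathbb E R_T^\pi(Y)\le7dmGL+\mathbb E\sum_t\langle x_{t+1}-x_t,\hat z_t\rangle. \tag{9}$$

Let $\delta_t(a)=\sqrt{p_{t+1}(a)}-\sqrt{p_t(a)}$ and $h_{t,i}=\sum_{a\ni i}\delta_t(a)^2$. Define
$$H_{t,1}=\sum_a\delta_t(a)^2,\qquad S_{t,1}=\sum_ap_t(a)\langle a,\hat z_t\rangle^2,$$
$$H_{t,2}=\sum_i\big(\sqrt{x_{t+1,i}}-\sqrt{x_{t,i}}\big)^2,\qquad S_{t,2}=\sum_ix_{t,i}\hat z_{t,i}^2 .$$
For both $j=1$ and $j=2$,
$$\langle x_{t+1}-x_t,\hat z_t\rangle\le2\sqrt{H_{t,j}S_{t,j}}+\sum_i\frac{h_{t,i}}{x_{t,i}}. \tag{10}$$
For $j=1$, this follows from $p_{t+1}-p_t=2\delta_t\sqrt{p_t}+\delta_t^2$, Cauchy–Schwarz, and $|\hat z_{t,i}|\le1/x_{t,i}$. For $j=2$, expand $x_{t+1,i}-x_{t,i}$ in the same way, and use $(\sqrt{x_{t+1,i}}-\sqrt{x_{t,i}})^2\le h_{t,i}$.

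Let $\phi(u)=u\log(1/u)$. For the martingales $\xi_t=p_t(a)$ and $\xi_t=x_{t,i}$, inequality (7) gives
$$\mathbb E\big[(\sqrt{\xi_{t+1}}-\sqrt{\xi_t})^2\mid\mathcal F_{t-1}\big]\le\mathbb E\big[\phi(\xi_t)-\phi(\xi_{t+1})\mid\mathcal F_{t-1}\big]. \tag{11}$$

**Step 2: the remainder in (10).** Fix $i$. For each integer $0\le l\le\log_2N$, let $\tau_l$ be the first $t\le T$ with $x_{t,i}\le2^{-l}$, or $\infty$ if there is none. We have
$$0\le\sum_{a\ni i}\phi(p_t(a))\le x_{t,i}\log(P/x_{t,i})\le x_{t,i}\log(PN).$$
The event $\{\tau_l\le t\}$ lies in $\mathcal F_{t-1}$, so (11) gives $\mathbb E\sum_{t\ge\tau_l}h_{t,i}\le2^{-l}\log(PN)$. If $x_{t,i}\in(2^{-l-1},2^{-l}]$, then $t\ge\tau_l$ and $1/x_{t,i}<2^{l+1}$. Since $\log P\le m\log(d+1)\le mL$, we obtain
$$\mathbb E\sum_{t,i}\frac{h_{t,i}}{x_{t,i}}\le2d(1+\log_2N)\log(PN)\le10dmL^2. \tag{12}$$

**Step 3: the main term in (10).** Put $\Lambda_1=2+\log P$ and $\Lambda_2=2m+m\log(ed/m)$. Define the adapted nondecreasing process
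$$\gamma_t=\min_{j\in\{1,2\}}\Big(\Lambda_j\sum_{s\le t}S_{s,j}\Big)^{1/2},\qquad\gamma_0=0 .$$
If $j$ attains the minimum at time $t$, then $\Lambda_jS_{t,j}\le\gamma_t^2-\gamma_{t-1}^2\le2\gamma_t(\gamma_t-\gamma_{t-1})$. For this $j$,
$$2\sqrt{H_{t,j}S_{t,j}}\le\gamma_t\Big(\frac{H_{t,1}}{\Lambda_1}+\frac{H_{t,2}}{\Lambda_2}\Big)+2(\gamma_t-\gamma_{t-1}). \tag{13}$$

The entropy $\sum_a\phi(p_t(a))$ lies in $[0,\log P]$. By (11) and summation by parts,
$$\mathbb E\sum_t\gamma_{t-1}H_{t,1}\le\log P\cdot\mathbb E\gamma_T.$$
As $H_{t,1}\le2$, this gives $\mathbb E\sum_t\gamma_tH_{t,1}\le\Lambda_1\mathbb E\gamma_T$. Likewise, $\sum_i\phi(x_{t,i})\in[0,m\log(ed/m)]$ and $H_{t,2}\le2m$, so $\mathbb E\sum_t\gamma_tH_{t,2}\le\Lambda_2\mathbb E\gamma_T$. Combining these with (9), (10), (12) and (13),
$$\mathbb E R_T^\pi(Y)\le4\,\mathbb E\gamma_T+17dmGL^2. \tag{14}$$

**Step 4: the variance.** Let $\chi=\chi(Y)$ equal $1$ if the first term of the minimum in (3) is the smaller one, and $0$ otherwise.

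We have $\mathbb E[S_{t,2}\mid\mathcal F_{t-1},Y]=\|z_t\|^2$. Jensen's inequality given $Y$ and Proposition 2 yield
$$\mathbb E[(1-\chi)\gamma_T]\le\mathbb E\big[(1-\chi)\sqrt{15\Lambda_2\operatorname{tr}\mathbf Q}\,\big]. \tag{15}$$

For the other part, let $c^{\mathbf Z}$ attain $\mathcal D(\mathbf Z)$, and set
$$\Theta=\sqrt{1+\chi\mathcal D(\mathbf Z)},\qquad \zeta_t=\frac{\chi z_t}{\sqrt\Theta},\qquad c_i=\frac{\chi c_i^{\mathbf Z}+1/d}{\Theta}.$$
These are functions of $Y$ and the schedule. The vector $c$ covers $\sum_t\zeta_t\zeta_t^\top$, and $\|c\|_1=\Theta$. Since $\Theta^2\le1+mdT\le N^2$, we have $c\in[N^{-2},N]^d$. By Cauchy–Schwarz, (2) and Proposition 3,
$$\mathbb E\Big[\chi\Big(\sum_tS_{t,1}\Big)^{1/2}\Big]\le(\mathbb E\Theta)^{1/2}\Big(\mathbb E\sum_t|\zeta_t|_{p_t}^2\Big)^{1/2}\le150L^2\,\mathbb E\Theta .$$
Using Jensen's inequality and Proposition 2 again,
$$\mathbb E[\chi\gamma_T]\le150L^2\sqrt{\Lambda_1}\Big(1+\mathbb E\big[\chi\sqrt{15\,\mathcal D(\mathbf Q)}\,\big]\Big). \tag{16}$$

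Insert (15) and (16) into (14). Since $\Lambda_1\le\min\{4\log P,d^2\}$ and $\Lambda_2\le3m\log(ed/m)$, we obtain $\mathbb E R_T^\pi(Y)\le\mathbb E\,b(Y)$. ∎

## D Proofs of Corollary 6 and Proposition 7

**Corollary 6.** Let $\eta_t=Y_t-\frac1T\sum_s\mu_s\in[-1,1]^d$. Then $\mathbf Q\preceq\sum_t\eta_t\eta_t^\top=\bar{\mathbf Q}+\mathbf E$, where $\mathbf E$ has mean zero. In particular $\mathbb E\operatorname{tr}\mathbf Q\le\operatorname{tr}\bar{\mathbf Q}$.

By independence, $\mathbb E\,\mathbf E_{ij}^2\le\sum_t\mathbb E\,\eta_{t,i}^2\eta_{t,j}^2\le\bar{\mathbf Q}_{ii}$. For $u$ supported in an action $a$,
$$u^\top\mathbf Eu\le\sum_iu_i^2\sum_{j\in a}|\mathbf E_{ij}|\le\sum_iu_i^2\Big(m\sum_j\mathbf E_{ij}^2\Big)^{1/2}.$$
Hence
$$\mathbb E\,\mathcal D(\mathbf Q)\le\mathcal D(\bar{\mathbf Q})+\sum_i\sqrt{md\,\bar{\mathbf Q}_{ii}}\le2\mathcal D(\bar{\mathbf Q})+md^2 .$$
Take expectations in Theorem 5, and use Jensen's inequality and $\log P\le mL$. ∎

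**Proposition 7.** We use Theorem 5.1 of Auer et al. (2002), in the form given by its proof. For $n\ge K$ there is an $\varepsilon$ with the following property. Suppose one of $K$ arms, chosen uniformly, is Bernoulli$(1/2+\varepsilon)$, and the others are Bernoulli$(1/2)$. Then every algorithm has expected regret at least $\sqrt{Kn}/20$ against the good arm over $n$ rounds.

Index the items by $(l,j,s)\in[k]\times[K]\times[r]$. An action selects one $j$ for each $l$ and takes the $r$ items $(l,j,\cdot)$. For each $l$, take an independent copy of the problem above with $n=rT$. At round $t$, item $(l,j,s)$ receives the reward of arm $j$ in copy $l$ at time $(t-1)r+s$.

By simulating the other copies, a semi-bandit policy induces a bandit algorithm on each copy. Its expected regret is therefore at least
$$\frac{k\sqrt{KrT}}{20}=\frac{\sqrt{kdT}}{20},\qquad k=\frac{\log P}{\log K}.$$
Some fixed choice of the good arms gives at least this much regret. For that choice the coordinates are independent, so $\mathcal D(\mathbf\Sigma^*)=\mathcal V(\mathbf\Sigma^*)=\operatorname{tr}\mathbf\Sigma^*\le d/4$. ∎
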